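# On the Sample Complexity of Noisy Subspace Clustering and Gaussian Mixtures with Missing Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incomplete data near a union of subspaces are often analyzed by fitting a Gaussian mixture with low-rank-plus-noise covariances. Existing sample complexity theory needs either noiseless data or separated clusters. This paper removes both requirements. For every fixed sampling rate $p$, a mixture of $K$ incoherent noisy subspaces of rank $r$ in $\mathbb{R}^d$ can be learned to total variation $\epsilon$ from $rd\log(2d)\cdot\mathrm{poly}(K/\epsilon)$ incomplete columns, at any noise level. Incoherence can be dropped at an unavoidable cost exponential in $r$. The proofs rest on dimension-free inequalities showing that two mixtures which nearly agree on the observed entries nearly agree on all entries. For Gaussian mixtures with general well-conditioned covariances and bounded means, we determine the order of the optimal exponent: the sample complexity is $\mathrm{poly}(d)(K/\epsilon)^{\Theta(1/p^2)}$. Finally, at the vanishing sampling rates allowed by the noiseless theory, arbitrarily small noise can force $d^{\Omega(K)}$ columns, even for lines.

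***Index Terms***— subspace clustering, missing data, Gaussian mixtures, sample complexity

## 1. INTRODUCTION

Consider a $d\times N$ matrix $\mathbf X$ whose columns are noisy samples from $K$ unknown subspaces of dimension $r$, with each entry revealed with probability $p$. We ask how large $N$ must be before the incomplete columns determine the distribution of a complete one.

Pimentel, Nowak and Balzano [1] asked whether the super-polynomial sample size of [2] is necessary. For noiseless generic data they showed that about $d^{r+1}$ columns per subspace suffice, because only the true subspaces fit the observations. This was later improved to $O(rd)$ [3]. The same paper [1] proposed an EM algorithm for a *noisy* model, a mixture of probabilistic principal component analyzers [4] with missing entries [5]. Its theory does not reach that model. With noise nothing fits exactly, clusters may overlap, and the contributions of many wrong components may cancel on the observed coordinates.

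The main contribution here is a sample complexity theory for the noisy model. For each fixed $p$, polynomially many columns suffice without separation or genericity, and the output of any algorithm can be certified from the observed entries. The degree of the polynomial must grow at least like $1/p^2$. For well-conditioned Gaussian mixtures with bounded means, this order is attained. In the sparse regime of [1], super-polynomial sample sizes become necessary once there is noise.

Earlier guarantees for incomplete data concern noiseless varieties [6], subspaces under geometric separation conditions [7, 8], or one perturbed subspace [9]. Even [10] determines the separation needed to cluster spherical Gaussians with missing entries. Without separation, $\widetilde\Theta(Kd^2/\epsilon^2)$ *complete* samples learn a Gaussian mixture [11]. I know of no earlier polynomial bound of this kind for correlated components with missing entries. For a single covariance matrix, missing entries multiply the sample size by $1/p^2$ [12]. For mixtures, we find that this factor moves into the exponent.

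The closest methods come from population recovery, in which one estimates the probabilities of binary strings from corrupted samples. Under erasures the optimal exponent is $\Theta(1/p)$ [13, 14, 15]. The use of analytic continuation comes from those papers, and the idea of attenuating distant components comes from [16, 17]. Their arguments use discrete components with independent coordinates, whereas ours are continuous and correlated.

## 2. KEY ASSUMPTIONS AND MAIN RESULTS

We write $\omega\sim p$ for a random subset of $\{1,\dots,d\}$ containing each index independently with probability $p\in(0,1]$. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts.

**Definition 1.** *For distributions $P,Q$ on $\mathbb R^d$, the observed distance $\mathrm{TV}_p(P,Q)$ is the total variation distance between the two laws of $(\omega,x_\omega)$, where $\omega\sim p$. We write $\mathrm{TV}=\mathrm{TV}_1$.*

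**A1.** The columns are independent draws from
$$P=\sum_{k=1}^K\rho_k\,\mathcal N(\mu_k,\;W_kW_k^T+\sigma_k^2I),$$
where $W_k\in\mathbb R^{d\times r}$, $1\le r\le d$ and $\sigma_k>0$.

**A2.** Each entry is observed independently with probability $p$.

**A3.** (Used only where stated.) For a known $\ell\ge r/d$, the orthogonal projection onto the column space of each $W_k$ has diagonal entries at most $\ell$.

Assumption **A1** is the model of [1, Section 4], with no restriction on the parameters. Assumption **A3** is the usual incoherence condition.

**Theorem 1.** *Suppose* **A1–A2** *hold, and let $0<\epsilon<1/2$.*

*(i) There is an estimator with $\mathrm{TV}(\hat P,P)\le\epsilon$, with probability at least $1-\epsilon$, whenever*
$$N\ge rd\log(2d)\,\big(2^rK/\epsilon\big)^{(2/p)^C}.$$

*(ii) If* **A3** *holds with $\ell\le(p/2)^C/\log(2Kr/\epsilon)$, then $2^r$ may be replaced by $2$.*

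For fixed $p$, part (ii) allows $r$ nearly linear in $d$, and $Kr\gg d$.

Total variation is the natural noisy counterpart of exact completion. If the missing entries of a new column are drawn from their conditional law under $\hat P$, the result is within $2\epsilon$ in law of a true complete column. Moreover, applying the theorem with $\epsilon/n$ lets us simulate $n$ complete columns. Thus every polynomial sample guarantee for estimating the subspaces, or a clustering rule, from complete data in this model transfers to incomplete data.

Theorem 1 follows from a quantitative form of the principle that only the truth fits the observations.

**Theorem 2.** *Let $P,Q$ have the form in* **A1***, and let $\alpha=(p/2)^C$.*

*(i) We have*
$$\mathrm{TV}(P,Q)\le C^rK^2\,\mathrm{TV}_p(P,Q)^\alpha .$$
*This remains true if each component is an arbitrary distribution on an affine subspace of dimension at most $r$, convolved with $\mathcal N(0,\sigma_k^2I)$.*

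*(ii) If $P$ and $Q$ satisfy* **A3***, then with $\beta=2(r+K)e^{-p/(40\ell)}$,*
$$\mathrm{TV}(P,Q)\le(2K)^6\big(\mathrm{TV}_p(P,Q)+\beta\big)^\alpha .$$

Part (ii) comes from a result with no low-rank assumption.

**Theorem 3.** *Let $P,Q$ be mixtures of $K$ Gaussians whose covariances have eigenvalues in $[1,\kappa]$. Then*
$$\mathrm{TV}(P,Q)\le(2K)^5\,\mathrm{TV}_p(P,Q)^\alpha$$
*holds with*

*(i) $\alpha=c_\kappa p^C$, for arbitrary means;*

*(ii) $\alpha=c_\kappa p^2$, if all coordinates of the means lie in $[-\kappa,\kappa]$.*

*In either case, $d^2\log(2d)(2K/\epsilon)^{C/\alpha}$ incomplete samples suffice to learn $P$ to total variation $\epsilon$ with probability $1-\epsilon$.*

**Theorem 4.** *Consider estimators that succeed with probability at least $2/3$.*

*(i) Let $\epsilon\le c$ and $r\ge Cp^{-4}\log(1/\epsilon)$, and let $d\ge r/p$ be a multiple of $r$. For some $K\le Cp^{-2}\log(1/\epsilon)$, accuracy $\epsilon$ under* **A1–A3** *requires $N\ge\epsilon^{-c/p^2}$. This holds even with $\ell=r/d$, zero means, and covariance eigenvalues in $[1,2]$.*

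*(ii) Let $d$ be even and $0<\sigma\le1/(200K)$. There are two mixtures of $K$ lines through the origin, with noise level $\sigma$, with $\ell=2/d$, and with no line in common, that have the following properties. One complete column identifies its line among all $2K$ with probability at least $0.9$. Distinguishing the mixtures from incomplete columns requires*
$$N\ge\tfrac13\big(10^4K^2(p+2K/d)\big)^{-(K-1/2)} .$$

For $\epsilon\le p$, the first bound is $(2K/\epsilon)^{\Omega(1/p^2)}$, so the exponent in Theorem 3(ii) has the optimal order. For $p=\mathrm{polylog}(d)/d$ and $K\le d^{1/4}$, the second bound is $d^{\Omega(K)}$. The angles between its lines shrink with $\sigma$, but the example survives small perturbations, so genericity cannot exclude it.

The exponential dependence on $r$ in Theorem 1(i) is also necessary. Take standard Gaussians on two generic hyperplanes of $\mathbb R^{r+1}$ at angle $t$, add noise $\sigma\ll t$, and let $t\to0$. Then $\mathrm{TV}\to1$, while all proper marginals merge, so $\mathrm{TV}_p\to p^{r+1}$.

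## 3. PROOFS OF MAIN RESULTS

The central steps are Lemmas 5–7 and 9.

We identify measures with their densities. For a signed or complex measure $f$, let $\|f\|=\int|f|$, let $f_\omega$ be its marginal on $\omega$, and let $\|f\|_{(p)}=\mathsf E_{\omega\sim p}\|f_\omega\|$. This quantity is nondecreasing in $p$, and it does not increase under convolution with a probability measure.

Let $\mathcal A(f,g)=\int\sqrt{|fg|}$. If $g$ is a probability measure, then $\mathcal A(f,g)\le\|f\|^{1/2}$. For two probability measures, taking marginals can only increase $\mathcal A$.

A *signed mixture* is $f=\sum_{j=1}^Ja_j\gamma_j$ with $\gamma_j=\mathcal N(\mu_j,\Sigma_j)$, $J\ge2$ and $\sum|a_j|\le1$. We apply our results to $f=(P-Q)/2$ with $J=2K$, for which $\|f\|_{(p)}=\mathrm{TV}_p(P,Q)$. Since $\sqrt{|f|}\le\sum_k\sqrt{|a_k|\gamma_k}$,
$$\|f\|\le\sqrt J\,\max_k\mathcal A(f,\gamma_k).\tag{1}$$

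### 3.1. Intuition

Keep each coordinate with probability $z$ and otherwise replace it by noise. The resulting measure is a polynomial in $z$. For small $z$ it can be simulated from incomplete data, and at $z=1$ it is the complete-data measure. If the polynomial is bounded on a complex neighborhood of $[0,1]$, smallness propagates from small $z$ to $z=1$.

The obvious bound is exponential in $d$. We avoid it by viewing the mixture from one component $\gamma_k$ at a time, using $\mathcal A$. We first add correlated noise that makes $\gamma_k$ a product measure, so that resampling leaves it fixed. A component at distance $D$ from $\gamma_k$ then has size at most $e^{CD}$ for complex $z$, and at most $e^{-cD}$ for real $z$. It is therefore bounded by one on a neighborhood that does not depend on $D$.

### 3.2. Preliminaries

For polynomial exponents, it suffices to increase the sampling rate by a constant factor. Suppose $e(\cdot)$ is nondecreasing, $e(p)\le1$, and $e(q)\le M\,e(3q/4)^{\alpha_0}$ for $p\le q\le1$, where $M\ge1$ and $\alpha_0\le1/2$ is absolute. Iterating $\lceil\log_{4/3}(1/p)\rceil$ times gives
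$$e(1)\le M^2e(p)^{(p/2)^C}.\tag{2}$$
If $\|f\|\le M\|f\|_{(3/4)}^{\alpha_0}$ throughout a class closed under marginals, then Jensen's inequality gives this recursion for $e(q)=\|f\|_{(q)}$.

We use the two-constants theorem [18] in the following form. Let $I$ be a nondegenerate closed segment in a bounded convex domain. Let $h$ be the continuous function that equals $1$ on $I$, vanishes on the boundary, and is harmonic elsewhere. A subharmonic function bounded by $M$ on the domain and by $m\le M$ on $I$ is at most $mh+M(1-h)$.

**Lemma 1** (Continuation)**.** *Let $\mathcal D$ be a complex neighborhood of $[0,1]$, and let $0\le t_0<t_1<1$. Let $\Phi_1,\dots,\Phi_J$ be random analytic functions on $\mathcal D$. Suppose that, for some numbers $D_j\ge0$,*
$$\mathsf E|\Phi_j|^{1/2}\le e^{C_1D_j}\ \text{ on }\mathcal D,\qquad \mathsf E|\Phi_j|^{1/2}\le e^{-c_1D_j}\ \text{ on }[t_0,1].$$
*If $\sum|a_j|\le1$, then $\Psi=\mathsf E|\sum_ja_j\Phi_j|^{1/2}$ satisfies*
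$$\Psi(1)\le\sqrt J\,\Big(\sup_{[t_0,t_1]}\Psi\Big)^\alpha,$$
*where $\alpha>0$ depends only on $\mathcal D,t_0,t_1,c_1,C_1$.*

*Proof.* We may take $\mathcal D$ bounded and convex. If $\Phi$ is a random analytic function and $u=\mathsf E|\Phi|^{1/2}$ is bounded, then $|e^g|u=\mathsf E|e^{2g}\Phi|^{1/2}$ is subharmonic for every polynomial $g$. Hence $\log u$ is subharmonic [18].

The two-constants theorem for $[t_0,1]$ gives
$$\log\mathsf E|\Phi_j|^{1/2}\le D_j\big(C_1(1-h)-c_1h\big).$$
The right side is nonpositive on a convex neighborhood of $[t_0,1]$ that does not depend on $D_j$. On that neighborhood, $\Psi\le\sum_j\sqrt{|a_j|}\le\sqrt J$. Apply the two-constants theorem there to $\log\Psi$ and $[t_0,t_1]$. □

Let $\varphi=\mathcal N(0,I)$. Let $\Gamma_z$ multiply the degree-$n$ Hermite component of a function in $L^2(\varphi)$ by $z^n$. For $z\in[0,1]$ this is a Markov operator [19]. Gaussian densities with complex parameters are defined by analytic continuation.

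**Lemma 2.** *Let $L=\mathcal N(m,I+A)/\varphi$.*

*(a) If $\Sigma,\Sigma'$ have eigenvalues in $[1/\kappa,\kappa]$, then*
$$\mathcal A\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le e^{-c_\kappa(|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_F^2)}.$$

*(b) If $\|A\|\le1/8$, then $\int L^4\varphi\le e^{C(|m|^2+\|A\|_F^2)}$.*

*(c) If $\max(1,|z|^2)\|A\|\le1/8$, then $\Gamma_zL=\mathcal N(zm,I+z^2A)/\varphi$.*

*(d) In one dimension, for complex $m,v$ with $\operatorname{Re}v>0$,*
$$\|\mathcal N(m,v)\|=(|v|/\operatorname{Re}v)^{1/2}\exp\big((\operatorname{Im}m)^2/(2\operatorname{Re}v)\big).$$

*Proof.* After diagonalization, (a) and (b) follow from the one-dimensional identities
$$\mathcal A(\mathcal N(m,v),\varphi)=\Big(\frac{2\sqrt v}{1+v}\Big)^{1/2}e^{-m^2/(4+4v)},\qquad \int L^4\varphi=\frac{e^{6m^2/(1-3A)}}{\sqrt{(1+A)^3(1-3A)}}.$$
Part (c) follows from the Hermite generating function $\int e^{\xi\cdot x-|\xi|^2/2}L\varphi=e^{\xi\cdot m+\xi^TA\xi/2}$. Part (d) is a Gaussian integral. □

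**Lemma 3.** *Let $b_i\in[0,1]$, and let $(b_{ik})$ be symmetric and nonnegative with row sums at most $1$. For $\omega\sim q$, put*
$$X=\sum_{i\in\omega}b_i+\sum_{i\ne k\in\omega}b_{ik}.$$
*For $0\le t\le T$, we have $\mathsf Ee^{tX}\le e^{C_Tt\mathsf EX}$ and $\mathsf Ee^{-tX}\le e^{-c_Tt\mathsf EX}$.*

*Proof.* For the linear sum, both bounds follow from independence. For a fixed set $B$, let $Y_B=\sum_{i\in\omega\cap B,\,k\in\omega\setminus B}b_{ik}$. Applying the linear bounds first to $\omega\cap B$ and then to $\omega\setminus B$ gives both bounds for $Y_B$.

The quadratic sum is the average of $4Y_B$ over all $B$, so its upper bound follows from Jensen's inequality. For the other bound, it dominates some $Y_B$ having at least a quarter of its mean. Combine the two sums by Cauchy–Schwarz. □

### 3.3. Well-Conditioned Covariances

The first lemma removes added noise. The second exchanges missing entries for added noise.

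**Lemma 4.** *If $I\preceq\Sigma_j\preceq\kappa I$ and $s>0$, then $\|f\|\le J\|f*\mathcal N(0,sI)\|^{c_{\kappa,s}}$.*

*Proof.* Fix $k$, and change coordinates so that $\gamma_k=\varphi$ and $\gamma_j=\mathcal N(m_j,I+A_j)$. The eigenvalues of $I+A_j$ lie in $[1/\kappa,\kappa]$. Put
$$\nu_j(z)=\mathcal N(zm_j,I+z^2A_j),\qquad D_j=|m_j|^2+\|A_j\|_F^2,$$
and let $\Phi_j(z)=\nu_j(z)/\varphi$, evaluated at $x\sim\varphi$.

On a neighborhood of $[0,1]$ depending only on $\kappa$, the eigenvalues of $I+z^2A_j$ have real part at least $1/(2\kappa)$. There Lemma 2(d) gives $\|\nu_j(z)\|\le e^{C_\kappa D_j}$. With $t_1=(1+s)^{-1/2}$ and $t_0=t_1/2$, Lemma 2(a) gives the decay required by Lemma 1.

In the new coordinates the added noise has covariance at most $sI$, and $t^2s\le1-t^2$ for $t\le t_1$. For such $t$, the measure $\sum a_j\nu_j(t)$ is obtained from the noisy mixture by scaling and adding more noise. Hence $\Psi(t)\le\|f*\mathcal N(0,sI)\|^{1/2}$. Since $\Psi(1)=\mathcal A(f,\gamma_k)$, Lemma 1 and (1) finish the proof. □

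**Lemma 5.** *If $\Sigma_j\preceq I/100$ for all $j$, then $\|f*\varphi\|\le J\|f\|_{(1/2)}^{c}$, whatever the means.*

*Proof.* Fix $k$ and translate so that $\mu_k=0$. Put $A_j=\Sigma_j-\Sigma_k$ and
$$g_j=\gamma_j*\mathcal N(0,I-\Sigma_k)=\mathcal N(\mu_j,I+A_j),$$
so that $g_k=\varphi$. Let $R_i$ replace coordinate $i$ by an independent standard normal. Draw $\omega\sim1/4$ and define
$$T_z=\prod_{i\notin\omega}\big(z\,\mathrm{Id}+(1-z)R_i\big),\qquad\nu_j(z)=(T_zg_j)*\mathcal N(0,\Sigma_k).$$
Then $\nu_j(1)=\gamma_j*\varphi$, and $\nu:=\nu_k(z)$ does not depend on $z$. We apply Lemma 1 to $\Phi_j(z)=\nu_j(z)/\nu$, evaluated at an independent $x\sim\nu$, with
$$D_j=\sum_i\min(1,\mu_{j,i}^2)+\|A_j\|_F^2 .$$

*Growth for $|z|<2$.* Let $H=\{i:|\mu_{j,i}|>1\}$. The factors of $T_z$ indexed by $H$ have combined $L^1$ operator norm at most $5^{|H|}$. The product $T'$ of the other factors commutes with translations in the coordinates $H$. In bounding $\|T'g_j\|$ we may therefore set those coordinates of $\mu_j$ to zero. Call the resulting vector $m$.

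On densities relative to $\varphi$, the operator $T'$ multiplies each product Hermite polynomial of degree $n$ by $z^l$ for some $l\le n$. Thus
$$\|T'g_j\|\le\big\|\Gamma_2\big(\mathcal N(m,I+A_j)/\varphi\big)\big\|_{L^2(\varphi)} .$$
Lemma 2(b,c) now gives $\|\nu_j(z)\|\le e^{CD_j}$.

*Decay for $z\in[0,1]$.* Here $\nu_j(z)$ is a probability measure with the same marginal on $\omega$ as $\gamma_j*\varphi$. By Lemmas 2(a) and 3,
$$\mathsf E|\Phi_j(z)|^{1/2}\le\mathsf E\,e^{-c(|\mu_{j,\omega}|^2+\|A_{j,\omega\omega}\|_F^2)}\le e^{-cD_j}.$$
In Lemma 3 we took $b_i=\min(1,\mu_{j,i}^2+A_{j,ii}^2)$, and the squared off-diagonal entries of $A_j$, whose row sums are at most $\|A_j\|^2\le1$.

*Smallness for $z\in[0,1/3]$.* Each coordinate is kept with probability $1/4+3z/4\le1/2$, so $\Psi(z)\le\|f\|_{(1/2)}^{1/2}$.

Finally $\Psi(1)=\mathcal A(f*\varphi,\gamma_k*\varphi)$, and (1) applies. □

After rescaling, Lemmas 4 and 5 give
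$$\|f\|\le J^2\|f\|_{(1/2)}^{c_\kappa}\tag{3}$$
whenever all covariance eigenvalues lie in a common interval $[s,\kappa s]$.

*Proof.* (**Inequality in Theorem 3(i)**) The mixture $g=f*\mathcal N(0,\kappa I)$ and all its marginals have covariance eigenvalues in $[\kappa,2\kappa]$. They therefore satisfy (3) with an absolute exponent. By (2), $\|g\|\le J^4\|f\|_{(p)}^{(p/2)^C}$. Apply Lemma 4. □

### 3.4. The Sharp Exponent

To obtain $p^2$, we replace the iteration by a single continuation across a sector whose half-angle tends to $\pi/8$.

Let $\eta$ be a small absolute constant. By adding noise, rescaling and using Lemma 4, it suffices to prove Theorem 3(ii) when $I\preceq\Sigma_j\preceq(1+\eta)I$ and $|\mu_{j,i}|\le\eta$. Let $\delta\in(0,1]$ satisfy $\|f\|_{(p)}\le\delta$.

Fix $k$ and translate so that $\mu_k=0$. Draw $\omega\sim p/2$ and $x\sim\gamma_k$. Given $(\omega,x_\omega)$, write the other coordinates as their conditional mean plus $V^{1/2}y$, with $y\sim\varphi$. Conditional covariances again have eigenvalues in $[1,1+\eta]$. Hence
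$$\gamma_j(x)/\gamma_k(x)=w_jL_j(y),\qquad L_j=\mathcal N(m_j,I+A_j)/\varphi,\qquad\|A_j\|\le\eta,$$
where $w_j$ is the likelihood ratio of $x_\omega$. Define
$$F(z)=\sum_ja_jw_j\,\Gamma_zL_j(y),$$
so that $F(1)=f(x)/\gamma_k(x)$.

**Lemma 6.** *There is an absolute $\lambda\in(0,1)$ such that $\mathsf E|F(z)|^{1/4}\le J\delta^{1/12}$ whenever $|z|^2\le\tau_0:=\lambda^2p/4$.*

*Proof.* Sample $\omega'$ from the complement of $\omega$ at rate $p/2$, and put $S=\omega\cup\omega'$. Let $G$ be the conditional expectation of $F(\lambda)$ given $(\omega,\omega',x_S)$. Write $[G]_q=\mathsf E(|G|^q\mid\omega,x_\omega)^{1/q}$.

*The second moment.* Observing $x_{\omega'}$ amounts to observing an orthogonal projection $\Pi y$. If $\Delta$ is the diagonal indicator matrix of $\omega'$, then
$$\Pi=(V^{1/2})_{\cdot\,\omega'}(V_{\omega'\omega'})^{-1}(V^{1/2})_{\omega'\cdot}\succeq\tfrac12V^{1/2}\Delta V^{1/2}.$$
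Since $\mathsf E\Delta^{\otimes n}\succeq(p/2)^nI$ and $V\succeq I$, we get $\mathsf E\Pi^{\otimes n}\succeq(p/4)^nI$. On degree-$n$ Hermite components, viewed as symmetric tensors, conditional expectation acts as $\Pi^{\otimes n}$ [19]. By orthogonality,
$$[F(z)]_2\le[G]_2\qquad\text{for }|z|^2\le\tau_0 .$$

*The first moment.* The Markov operator $\Gamma_\lambda$ commutes with this conditional expectation. Hence $\mathsf E[G]_1\le\mathsf E\|f_S\|\le\delta$.

*The fourth moment.* Put $B_j=\Sigma_j-\Sigma_k$ and
$$X_j(S)=|\mu_{j,S}|^2+\|B_{j,SS}\|_F^2,\qquad D_j=\mathsf EX_j(\omega).$$
Then $\mathsf EX_j(S)\le4D_j$.

Compare the conditional laws of $x_{\omega'}$ given $x_\omega$ under $\gamma_j$ and $\gamma_k$. By the Schur complement formulas and the identity $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$, their covariances differ by at most $C\|B_{j,SS}\|_F$ in Frobenius norm. Their means differ by $b+Hx_\omega$, where $|b|^2+\|H\|_F^2\le CX_j(S)$ and $\|H\|\le C$.

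Let $Z_j=[\mathsf E(\Gamma_\lambda L_j\mid\omega,\omega',x_S)]_4^4$. For small $\lambda$, we use Lemma 2(b,c), then integrate over the Gaussian vector $x_\omega$, and then use Lemma 3. This gives
$$\mathsf EZ_j\le\mathsf Ee^{C\lambda^2(X_j(S)+|Hx_\omega|^2)}\le\mathsf Ee^{C\lambda^2X_j(S)}\le e^{C\lambda^2D_j}.$$
Lemmas 2(a) and 3 also give $\mathsf Ew_j^{1/2}\le e^{-cD_j}$. For $\lambda$ small enough,
$$\mathsf E[G]_4^{1/4}\le\sum_j\mathsf E\big(w_j^{1/4}Z_j^{1/16}\big)\le\sum_j(\mathsf Ew_j^{1/2})^{1/2}(\mathsf EZ_j)^{1/16}\le J.$$

Finally, $[G]_2\le[G]_1^{1/3}[G]_4^{2/3}$. By Jensen's and Hölder's inequalities,
$$\mathsf E|F(z)|^{1/4}\le\mathsf E[G]_2^{1/4}\le\delta^{1/12}J^{2/3}.\qquad\square$$

For $\operatorname{Re}\zeta\ge0$, define $\tau=2/(1+\sqrt\zeta)$ and $z(\zeta)=\sqrt\tau$, using principal roots. Note that $z(1)=1$ and $|\tau|\le2$.

**Lemma 7.** *For a small absolute $c_0>0$ and $s=c_0|\tau|$, we have $\mathsf E|F(z(\zeta))|^s\le J$.*

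*Proof.* We have $|\arg\tau|\le\pi/4$ and $\operatorname{Re}(1+\sqrt\zeta)^2\ge1+2\operatorname{Re}\sqrt\zeta\ge|1+\sqrt\zeta|$. Therefore
$$\operatorname{Re}\tau\ge|\tau|/\sqrt2,\qquad\operatorname{Re}\tau^2\ge|\tau|^3/2.\tag{4}$$
Diagonalizing $A_j$ writes $\Gamma_zL_j$ as a product of independent factors $\psi=\mathcal N(zm,v)/\varphi$, where $v=1+\tau a$ and $|a|\le\eta$. With $b=\operatorname{Re}(1-1/v)$, Gaussian integration gives
$$\frac2s\log\mathsf E_y|\psi|^s=\Big[-\log|v|-\frac{\log(1-sb)}s\Big]+m^2\Big[\frac{s\,(\operatorname{Re}(z/v))^2}{1-sb}-\operatorname{Re}\frac\tau v\Big].$$
The first bracket equals
$$-\tfrac12a^2\operatorname{Re}\tau^2+O\big((\eta+c_0)a^2|\tau|^3\big).$$
The second equals $-\operatorname{Re}\tau+O((\eta+c_0)|\tau|)$. By (4), both are nonpositive when $\eta$ and $c_0$ are small. Thus $\mathsf E_y|\Gamma_zL_j|^s\le1$. Since $s\le1$ and $\mathsf Ew_j^s\le1$, summing over $j$ proves the lemma. □

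*Proof.* (**Inequality in Theorem 3(ii)**) Suppose the event $\mathcal E=\{|F(1)|>t\}$ has probability at least $t>0$. Put
$$\Lambda=\log(J/t),\qquad R=4/\tau_0^2,\qquad u(\zeta)=\mathsf E\big(\log|F(z(\zeta))|\ \big|\ \mathcal E\big).$$
By Jensen's inequality and Lemma 7,
$$u(\zeta)\le\Lambda/s\le C\Lambda\operatorname{Re}(1+\sqrt\zeta).$$
On $|\zeta|=R$ we have $|\tau|\le\tau_0$, so Lemma 6 gives $u\le4\Lambda-\frac13\log(1/\delta)$. Hence, on the boundary of the half-disc $\{\operatorname{Re}\zeta>0,\ |\zeta|<R\}$,
$$u(\zeta)\le C\Lambda\operatorname{Re}(1+\sqrt\zeta)-\frac{\operatorname{Re}\zeta}{3R}\log\frac1\delta .$$
The right side is harmonic, and each realization of $\log|F(z(\zeta))|$ is subharmonic. Integrating against harmonic measure extends the inequality to $\zeta=1$. Since $u(1)\ge\log t\ge-\Lambda$, we obtain $\Lambda\ge cp^2\log(1/\delta)$, that is, $t\le J\delta^{cp^2}$.

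For every larger $t$, therefore, $\gamma_k(|f|>t\gamma_k)<t$, and so $\int\min(|f|,\gamma_k)\le2t$. Since $|f|\le\max_k\gamma_k$, summing over $k$ gives $\|f\|\le2J^2\delta^{cp^2}$. Removing the added noise costs another factor $J$ and multiplies the exponent by $c_\kappa$. □

### 3.5. Incoherent Subspaces

The covariances in **A1** can be arbitrarily ill-conditioned. Conditioning on some of the observed entries repairs this.

*Proof.* (**Theorem 2(ii)**) We may assume $\|f\|_{(p)}+\beta\le1$, which implies $p\ge40\ell$. Let $p\le q\le1$. Independently place each coordinate in $\omega$ with probability $q/2$, in $\omega'$ with probability $q/2$, and otherwise in neither.

Let $U_j$ be an orthonormal basis for the column space of $W_j$. Its squared row norms are at most $\ell$. By the matrix Chernoff bounds [20], except with probability $2re^{-q/(16\ell)}$,
$$U_{j,\omega}^TU_{j,\omega}\succeq(q/4)I,\qquad U_{j,\omega'}^TU_{j,\omega'}\preceq qI.\tag{5}$$
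In that case the conditional covariance of $x_{\omega'}$ given $x_\omega$,
$$\sigma_j^2\big(I+W_{j,\omega'}(\sigma_j^2I+W_{j,\omega}^TW_{j,\omega})^{-1}W_{j,\omega'}^T\big),$$
has eigenvalues in $[\sigma_j^2,5\sigma_j^2]$.

Let $\hat k$ maximize $\gamma_{k,\omega}(x_\omega)$. Call $j$ *good* if (5) holds and $\sigma_j/\sigma_{\hat k}\in[1/2,2]$. If $\sigma_j/\sigma_k\notin[1/2,2]$, then projecting away from both column spaces shows that, under $\gamma_j$,
$$\mathsf P(\hat k=k)\le\mathsf E\mathcal A(\gamma_{j,\omega},\gamma_{k,\omega})\le\mathsf E(4/5)^{(|\omega|-2r)/2}\le(5/4)^re^{-qd/20}\le e^{-p/(40\ell)} .$$
So under $\gamma_j$, the index $j$ fails to be good with probability at most $\beta$.

Define
$$h=\sum_{j\text{ good}}a_j\gamma_{j,\omega}(x_\omega)\,\gamma_j(x_{\omega'}\mid x_\omega),\qquad w=\sum_j|a_j|\gamma_{j,\omega}(x_\omega).$$
For fixed $(\omega,\omega',x_\omega)$, the signed mixture $h/w$ satisfies (3) with $\kappa=80$. Thus $\|h\|\le J^2w^{1-\alpha_0}\|h\|_{(1/2)}^{\alpha_0}$ for an absolute $\alpha_0\le1/2$.

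Integrate over $x_\omega$, average over the two sets, and use Hölder's inequality. The discarded terms have expected mass at most $\beta$, so
$$\|f\|_{(q)}\le\beta+J^2\big(\|f\|_{(3q/4)}+\beta\big)^{\alpha_0}.$$
Apply (2) with $e(q)=\|f\|_{(q)}+\beta$ and $M=J^3$. □

### 3.6. Arbitrary Subspaces

Without incoherence, half of the entries need not predict all the others. The next lemma shows that they typically predict all but $O(r)$ of them. Its proof combines the counting idea of the sampling lemma [21] with the determinant identity behind volume sampling [22].

**Lemma 8.** *Let $V\subset\mathbb R^d$ be any linear subspace of dimension $r$, let $\omega\sim1/2$, and put*
$$Z=\sup_{u\in V}\Big(\frac18\sum_{i\notin\omega}\min(1,u_i^2)-|u_\omega|^2\Big).$$
*Then $\mathsf Ee^Z\le2^r$.*

*Proof.* Let $w_i\in\mathbb R^r$ be the rows of a basis matrix of $V$. Append the rows $t2^{-n}e_a$, for $n\ge1$ and $a\le r$, and extend $\omega$ to them. Then $G_\omega=\sum_{i\in\omega}w_iw_i^T$ is almost surely invertible.

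Draw $\zeta\in\mathbb C^r$ with density proportional to $e^{-\zeta^*G_\omega\zeta}$. Mark each $i\notin\omega$ independently with probability $1-e^{-|w_i\cdot\zeta|^2}$, and let $M$ count the marks. If $\omega'$ samples the complement of $\omega$ at rate $s$, then
$$\mathsf E(1-s)^M=\mathsf Ee^{-\zeta^*G_{\omega'}\zeta}=\mathsf E\frac{\det G_\omega}{\det G_{\omega\cup\omega'}}=(1+s)^{-r}.$$
The last step is the Cauchy–Binet formula: given $\omega\cup\omega'$, each of its elements lies in $\omega$ independently with probability $1/(1+s)$.

So $M$ has generating function $(2-x)^{-r}$. Evaluating it at $x=3/2$, and using $1+\frac12(1-e^{-y})\ge e^{\min(1,y)/4}$, gives
$$\mathsf Ee^{\phi(\zeta)}\le2^r,\qquad\phi(\zeta)=\frac14\sum_{i\le d,\ i\notin\omega}\min(1,|w_i\cdot\zeta|^2).$$
For every $\xi\in\mathbb R^r$, a change of variables and Jensen's inequality give
$$\log\mathsf E_\zeta e^{\phi(\zeta)}\ge\mathsf E_\zeta\phi(\xi+\zeta)-\xi^TG_\omega\xi\ge\tfrac12\phi(\xi)-\xi^TG_\omega\xi .$$
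The second step holds because, by symmetry, $|w_i\cdot(\xi+\zeta)|\ge|w_i\cdot\xi|$ with probability at least $1/2$. Take the supremum over $\xi$, and let $t\downarrow0$ by monotone convergence. □

Let $S_1,\dots,S_J$ be affine subspaces of dimension at most $r$. For $\theta=(j,v)$ with $v\in S_j$, put $\gamma_\theta=\mathcal N(v,\sigma_j^2I)$. Let $\hat\theta$ maximize $\gamma_{\theta,\omega}(x_\omega)$ over all such pairs.

**Lemma 9.** *If $x\sim\gamma_\theta$ and $\omega\sim1/2$, then $H=\sum_{i\notin\omega}\big(1-\mathcal A(\gamma_{\theta,i},\gamma_{\hat\theta,i})\big)$ satisfies $\mathsf Ee^{H/200}\le JC^r$.*

*Proof.* Translate and scale so that $\gamma_\theta=\varphi$. Each $S_j$ spans a linear subspace $V_j$ of dimension at most $r'=r+1$. Let $Z_j\ge0$ be its variable from Lemma 8, and let $n=|\omega|$.

The event $n<2r'$ has probability at most $4^{r'}(3/4)^d$. Since $H\le d$, it contributes at most $4^{r'}$ to the expectation.

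Now let $n\ge2r'$ and $\hat\theta=(j,v)$. Put $\sigma=\sigma_j$ and $b=(2\sigma/(1+\sigma^2))^{1/2}$. Write $x_\omega=g+g'$, where $g$ is the projection onto the restriction of $V_j$ to $\omega$, a space of dimension $m\le r'$. The affinity formula and the definition of $Z_j$, with $u=v/\sqrt{1+\sigma^2}$, give
$$H\le d(1-b)+8Z_j+16|g|^2+16|g-v_\omega|^2/\sigma^2 .$$
The likelihood ratio of $\hat\theta$ to $\theta$ is at least one. Multiplying by its square root yields
$$e^{H/200}\le e^{d(1-b)/200+Z_j/2}\;\sigma^{-n/2}\exp\Big(\frac{|g|^2}3+\frac{(1-\sigma^{-2})|g'|^2}4\Big),$$
which no longer involves $v$.

The product of the last two factors has expectation $3^{m/2}\sigma^{-m/2}b^{n-m}$ over $x_\omega$. Since $b/\sqrt\sigma\le\sqrt2$, this is at most
$$6^{r'/2}b^{n-2r'}\le C^re^{-(1-b)n}.$$
Also $\mathsf Ee^{-2(1-b)n}\le e^{-2d(1-b)/5}$. By Cauchy–Schwarz and Lemma 8, each $j$ contributes at most $C^r$. □

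*Proof.* (**Theorem 2(i)**) First let $u,v$ be probability densities, and let $z$ be within $\eta\le1/8$ of $[0,1]$. Put $w=zu+(1-z)v$. Pointwise, $|w|-\operatorname{Re}w\le2\eta|u-v|$. Where $u/v\in[1/2,2]$, we have the better bound
$$|w|-\operatorname{Re}w\le\frac{(\operatorname{Im}w)^2}{2\operatorname{Re}w}\le\frac{\eta^2(u-v)^2}{\min(u,v)}.$$
So $|w|-\operatorname{Re}w\le C\eta(\sqrt u-\sqrt v)^2$ everywhere. Since $\int\operatorname{Re}w=1$,
$$\|zu+(1-z)v\|\le e^{C\eta(1-\mathcal A(u,v))}.\tag{6}$$

Write $f=\int\gamma_\theta\,a(d\theta)$, where $|a|$ has mass at most one. With $\omega\sim1/2$, define
$$f_z(x)=\int\gamma_{\theta,\omega}(x_\omega)\prod_{i\notin\omega}\big(z\gamma_{\theta,i}(x_i)+(1-z)\gamma_{\hat\theta,i}(x_i)\big)\,a(d\theta),\qquad\Psi(z)=\mathsf E\|f_z\| .$$
As in Lemma 1, $\log\Psi$ is subharmonic. By (6) and Lemma 9, $\Psi\le JC^r$ on an absolute neighborhood of $[0,1]$.

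For $z\in[0,1/2]$, the measure $f_z$ is produced from entries observed at rate at most $3/4$, by filling in the others from $\gamma_{\hat\theta}$. Hence $\Psi(z)\le\|f\|_{(3/4)}$. Since $f_1=f$, the two-constants theorem gives $\|f\|\le JC^r\|f\|_{(3/4)}^c$. The class is closed under marginals, so (2) applies. □

### 3.7. Proof of Main Result

It remains to estimate the law of the observed data. We use minimum distance estimation [24] and the label enumeration of [25], arranged so that no bound on the parameters is needed.

**Lemma 10.** *Let $\mathcal M$ be any class of distributions of the form* **A1***, let $P\in\mathcal M$, and let $0<\delta<1/2$. From $rd\log(2d)(2K/\delta)^C$ incomplete columns, one can find $\hat P\in\mathcal M$ with $\mathrm{TV}_p(\hat P,P)\le\delta$ with probability at least $1-\delta$.*

*Proof.* First consider one component, with parameter $\theta$. Let $t=\frac12(x-\mu)_\omega^T\Sigma_{\omega\omega}^{-1}(x-\mu)_\omega$. In the density of $x_\omega$, replace $e^{-t}$ by $(1-t/n)_+^n$, where $n=\lceil d^2/\delta\rceil$, and call the result $g_\theta$. Since
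$$0\le e^{-t}-(1-t/n)_+^n\le t^2e^{-t}/n,$$
the $L^1$ error is at most $\delta$. So the set $\{g_\theta>g_{\theta'}\}$ attains the observed distance between two components up to $O(\delta)$.

For fixed $(\omega,x_\omega)$, membership in this set is determined by the signs of three polynomials of degree $O(nd)$ in the $O(rd)$ variables $(\theta,\theta')$. By Warren's bound [23], $m\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(8eDm/k)^k$ sign patterns. These sets therefore have VC dimension $O(rd\log(2d/\delta))$. Matching their empirical probabilities gives observed error $O(\delta)$, with probability $1-\delta/K$, from
$$n_0=C\delta^{-2}\big(rd\log(2d/\delta)+\log(K/\delta)\big)$$
columns.

For a mixture, take $n_1=CKn_0/\delta$ columns. With probability at least $1-\delta$, every component of weight at least $\delta/K$ supplies $n_0$ of them. Run the preceding estimator under all $K^{n_1}$ labelings, with all weights on a grid of mesh at most $\delta/K$. Some resulting candidate has error $O(\delta)$.

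Minimum distance selection on $Cn_1\delta^{-2}\log(2K/\delta)$ fresh columns finds a candidate with error $O(\delta)$. Output a member of $\mathcal M$ nearly closest to it, and rescale $\delta$. □

*Proof.* (**Theorem 1**) Let $\alpha$ be as in Theorem 2. For (i), apply Lemma 10 with $\delta=(\epsilon/(C^rK^2))^{1/\alpha}$, and then Theorem 2(i).

For (ii), let $\mathcal M$ consist of the models satisfying **A3**, and take $\delta=\frac12(\epsilon/(2K)^6)^{1/\alpha}$. The condition on $\ell$ ensures $\beta\le\delta$, so Theorem 2(ii) applies. □

The sample bound in Theorem 3 follows in the same way, with $r=d$.

## 4. MAXIMUM LIKELIHOOD AND CERTIFICATION

The EM algorithm of [1] seeks the maximum of the observed-data likelihood. That maximum is also accurate.

**Corollary 1.** *Restrict the model so that the entries of $\mu_k,W_k$ lie in $[-B,B]$ and $\sigma_k\in[1/B,B]$, where $B\ge2$. In case (ii), impose* **A3** *as well. Then Theorem 1, with $\log(dB)$ in place of $\log(2d)$, holds simultaneously for all members of the model whose observed likelihood is at least that of $P$.*

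*Proof.* Let $\delta$ be as in the proof of Theorem 1, and let $t=\delta^4/(32(d+2))$. Round the parameters of each component to a grid of mesh $(t/(dB))^C$. In the metric of the rounded covariance $\Sigma'$, the mean then moves by at most $t$, and the covariance by at most $t/2$ in operator norm. Completing the square gives
$$\mathcal N(\mu,\Sigma)\le e^{t(d+1)}\mathcal N(\mu',(1+t)\Sigma').$$
Round the weights up to multiples of $t/K$. Every model $Q$ is then dominated by a function $u$ of mass at most $1+\delta^4/16$, taken from a list of size $\exp(CKrd\log(KdB/\delta))$.

If $\mathrm{TV}_p(P,Q)>\delta$, then
$$\mathsf E_\omega\mathcal A(u_\omega,P_\omega)\le\sqrt{1-\delta^2}+\delta^2/4\le1-\delta^2/4 .$$
By Markov's inequality, $u$ reaches the likelihood of $P$ with probability at most $e^{-N\delta^2/4}$. Take a union bound and apply Theorem 2. □

For a model $Q$ returned by any algorithm, Lemma 10 gives the data-dependent bound $\mathrm{TV}_p(Q,P)\le\mathrm{TV}_p(Q,\hat P)+\delta$. Theorem 2 converts it into a certificate for $\mathrm{TV}(Q,P)$.

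## 5. LOWER BOUNDS

We interleave two mixtures, as in the complete-data lower bound of [26]. Given a family $\gamma_\theta$, a step $\Delta$, and $n=2K-1$, put
$$P=2^{1-n}\sum_{j\text{ even}}\binom nj\gamma_{j\Delta},\qquad Q=2^{1-n}\sum_{j\text{ odd}}\binom nj\gamma_{j\Delta}.$$
Each has $K$ components, and their difference is a multiple of an $n$th finite difference. Hence
$$\mathrm{TV}_p(P,Q)\le(\Delta/2)^n\sup_{0\le\theta\le n\Delta}\|\partial_\theta^n\gamma_\theta\|_{(p)}.\tag{7}$$
Distinguishing them with probability $2/3$ requires $N\cdot\mathrm{TV}_p(P,Q)\ge1/3$.

*Proof.* (**Theorem 4(i)**) Split the coordinates into $r$ equal blocks, and let the columns of $U$ be their normalized indicators. Take
$$\gamma_\theta=\mathcal N\big(0,\;I+(e^{\theta/\sqrt r}-1)UU^T\big),\qquad\Delta^2=\frac{2\pi^2}{\log(1/(3\epsilon))}.$$
Let $n$ be the largest odd integer at most $c_2/(p\Delta)^2$, for a small absolute $c_2$. The assumption on $r$ ensures $R:=n\Delta\le\sqrt r/8$.

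Under $\gamma_\theta$, the variable $|U^Tx|^2$ has law $e^{\theta/\sqrt r}\chi_r^2$. Test against $|U^Tx|^{2it}$ with $t=\pi\sqrt r/\Delta$. Its expectation under $\gamma_{j\Delta}$ alternates in sign with $j$. With $\Gamma$ denoting the gamma function,
$$\mathrm{TV}(P,Q)\ge\frac{|\Gamma(r/2+it)|}{\Gamma(r/2)}=\prod_{m\ge0}\Big(1+\frac{t^2}{(r/2+m)^2}\Big)^{-1/2}\ge e^{-2t^2/r}=3\epsilon .$$
An $\epsilon$-accurate estimator therefore distinguishes $P$ from $Q$.

Let $b_a$ be the observed fraction of block $a$. These fractions are independent, and $\mathsf Eb_a^2\le p^2+pr/d\le2p^2$. The nonconstant eigenvalues of the observed covariance are $1+b_a(e^{\theta/\sqrt r}-1)$. For complex $\theta$ within $R$ of $[0,R]$, Lemma 2(d) gives
$$\|\gamma_\theta\|_{(p)}\le\prod_a\mathsf Ee^{Cb_a^2R^2/r}\le e^{Cp^2R^2}\le e^{Cc_2n}.$$
Cauchy's estimate and (7) now give
$$\mathrm{TV}_p(P,Q)\le(\Delta/2)^n\,n!\,R^{-n}e^{Cc_2n}\le2^{-n/2}.$$
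Since $n$ is of order $p^{-2}\log(1/\epsilon)$, the claim follows. □

*Proof.* (**Theorem 4(ii)**) Let $u,v$ be orthonormal vectors with entries $\pm d^{-1/2}$. Let $\gamma_\theta$ be the law of
$$x=y(u+\sigma\theta v)+\sigma g,$$
where $y$ and $g$ are independent standard Gaussians. Take $\Delta=100$. Then $\sigma\theta\le1$, so **A3** holds with $\ell=2/d$.

With $g_1=v\cdot g$ and $g_2=u\cdot g$, a complete column gives
$$\frac{v\cdot x}{\sigma\,u\cdot x}-\theta=\frac{g_1-\sigma\theta g_2}{y+\sigma g_2}.$$
With probability at least $0.9$, the numerator is less than $5$ and the denominator is greater than $0.1$ in absolute value. Rounding to a multiple of $100$ then identifies the line.

Given $y$ and $\omega$, the observed law is a Gaussian location family in $\theta$. Its $n$th derivative has norm at most $\sqrt{n!}\,(|y||v_\omega|)^n$. We also have $\mathsf E|y|^n\le n^{n/2}$ and $\mathsf E|v_\omega|^n\le(p+n/d)^{n/2}$. By (7),
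$$\mathrm{TV}_p(P,Q)\le(50n)^n(p+n/d)^{n/2}\le\big(10^4K^2(p+2K/d)\big)^{K-1/2}.\qquad\square$$

## 6. CONCLUSION

At any fixed sampling rate, noisy unions of incoherent or bounded-rank subspaces can be learned and certified from polynomially many incomplete columns, without separation or genericity. No such polynomial bound survives as the sampling rate tends to zero. For well-conditioned Gaussian mixtures with bounded means, the optimal exponent is $\Theta(1/p^2)$.

Two questions remain. In Theorem 1 the exponent is located only between $c/p^2$ and $(2/p)^C$. The results are also information-theoretic: the estimator of Lemma 10 is not efficient, and Corollary 1 does not show that EM finds the maximum it seeks.
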